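\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Mb}{\mathcal{M}_b(X)}
\newcommand{\Ginv}{\Gamma^{\mathrm{inv}}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Structure-preserving GANs without Compactness or Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial networks (GANs) compare two distributions by maximizing an objective over a space of discriminators. Birrell, Katsoulakis, Rey-Bellet and Zhu proved that invariant discriminators suffice for invariant distributions, provided that the objective is concave and the structure comes from a compact group or a Markov projection. We remove both restrictions for discriminator spaces that are closed under bounded countable suprema and infima, such as Lipschitz, H\"older and total variation balls. Every discriminator in such a space is, in law, a mixture of invariant discriminators from the same space. This holds for every group, amenable or not, and for every commuting family of Markov kernels, with countability required only if discontinuous discriminators are allowed. The main step is to prove that a lattice of this kind which is stable under Markov operators contains the conditional quantiles of its elements. We also determine exactly which countable monoids, which objectives depending on the output laws, and which local constraints on Lipschitz discriminators always permit the reduction to invariant discriminators.
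\end{abstract}

\section{Introduction}

Generative adversarial networks \cite{goodfellow} fit a model $P$ to a data distribution $Q$ by minimizing a divergence $D^\Gamma(Q\|P)$, defined as a supremum over a discriminator space $\Gamma$. When the data have a known structure, it is natural to build that structure into the discriminator. The invariant discriminator theorem of Birrell, Katsoulakis, Rey-Bellet and Zhu \cite[Theorem 4.1]{BKRZ} shows that this can be done without bias. If $Q$ and $P$ are invariant under a compact group and Haar averaging maps $\Gamma$ into itself, then
\begin{equation}\label{eq:goal}
D^\Gamma(Q\|P)=D^{\Ginv}(Q\|P),
\end{equation}
where $\Ginv$ consists of the invariant members of $\Gamma$. The proof averages a discriminator and applies Jensen's inequality. It therefore needs an averaging projection and a concave objective. Shifts of a random field and general augmentation kernels do not come with such a projection. Classification accuracy, the sigmoid loss and the Donsker--Varadhan form of the R\'enyi objective of order greater than one are not concave.

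In this work we replace the average by the family of all \emph{conditional quantiles}. Averaging changes the law of the output of a discriminator, whereas a quantile at a uniformly random level reproduces that law exactly, under both $Q$ and $P$. The difficulty is to show that the quantiles are still discriminators. We prove that they are whenever $\Gamma$ is a $\sigma$-lattice satisfying the stability hypothesis $S_K[\Gamma]\subset\Gamma$ of \cite{BKRZ}, although Markov operators $S_K$ do not in general commute with maxima and minima. The space $\Gamma$ need not be convex or compact. As a result, \eqref{eq:goal} holds for arbitrary losses and for left reversible monoids of Markov operators, a class that contains all groups and all commutative monoids.

The lattice hypothesis is not needed in the compact and concave setting of \cite{BKRZ}, and Corollary~\ref{cor:union} gives a statement covering both settings. Beyond that setting it cannot be omitted: our conditions on the monoid, on the objective and on the discriminator space each have a converse.

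Section~\ref{sec:related} reviews related results. Section~\ref{sec:background} introduces the objectives, the structures and the quantile operators. The main theorem is stated and proved in Section~\ref{sec:theory}, and the converses are in Section~\ref{sec:necessity}. The proof for Sinkhorn divergences is in Appendix~\ref{app:sinkhorn}.

\section{Related Work}\label{sec:related}

Besides $(f,\Gamma)$-divergences, integral probability metrics and Sinkhorn divergences, \cite{BKRZ} treats general concave objectives (Theorem 4.3 there) and probability kernels (Theorem 4.5 there). The latter result reaches invariant discriminators when the kernel is a projection. Subsequent papers quantify the statistical gain from invariance \cite{chen1,chen2,TJ}, and \cite{ICRenyi} obtains a data processing inequality for regularized R\'enyi divergences by changing the objective. Convex losses also underlie the analysis of feature averaging \cite{lyle}, and symmetry can break when a model class is not closed under averaging \cite{chlon}.

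The closest general result beyond compact groups is due to Orbanz \cite[Theorem 6]{orbanz}, who builds on the theorems of Hunt--Stein and Day. It concerns an amenable group, a compact convex feasible set and a convex semicontinuous function to be minimized. Invariant Kantorovich duality has been studied for compact, cyclic and amenable groups \cite{zaev,moameni,KZ,orbanz}. For a general group, invariant couplings with a prescribed property can fail to exist \cite{mester}. The Alaoglu--Birkhoff theorem \cite{AB} needs no amenability, but when applied in $L^2$ it relies on convexity and gives invariance only almost everywhere.

Several of our tools come from order theory. Optimizers of a submodular problem form a lattice \cite{topkis}, and it is well known that an extremal optimizer inherits the symmetries of the problem; see, e.g., \cite{CdL}. Sorting and common quantile levels are used in submodular minimization \cite{KTZ,bach}. Indeed, for a finite group whose elements preserve $\Gamma$, our decomposition amounts to sorting along each orbit. We use Stone's two-point criterion for function lattices \cite{stone} in a measurable form similar to one in \cite{arveson}. Lemma~\ref{lem:exact} combines the idea of Tarski's common fixed point theorem \cite{tarski} with left reversibility, a familiar condition in fixed point theory \cite{mitchell}. To our knowledge, the quantile closure theorem for Markov operators, the resulting form of \eqref{eq:goal}, and its converses are new.

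\section{Background and Motivation}\label{sec:background}

Throughout, $X$ is a Polish space. We write $\Mb$, $C_b(X)$ and $\Lip^1_b(X)$ for the bounded real functions that are Borel, continuous and $1$-Lipschitz, respectively. Functions that agree almost everywhere are \emph{not} identified. Maximum and minimum are denoted by $\vee$ and $\wedge$, and $[s]_a^b=(s\vee a)\wedge b$ for $a\le b$.

\subsection{Variational divergences and output laws}

Let $F$ be a $[-\infty,\infty]$-valued function of two compactly supported probability measures on $\R$. For $\Gamma\subset\Mb$, set
\[
D_F^\Gamma(Q\|P)=\sup_{\gamma\in\Gamma}F(\gamma_*Q,\gamma_*P),\qquad \gamma_*P=P\circ\gamma^{-1},
\]
with $\sup\emptyset=-\infty$. For $0<t<1$, the $t$-quantile of a law $\alpha$ is $q_t(\alpha)=\min\{s:\alpha((-\infty,s])\ge t\}$. It belongs to the support of $\alpha$ and satisfies
\begin{equation}\label{eq:tails}
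\alpha((q_t(\alpha),\infty))\le 1-t\le\alpha([q_t(\alpha),\infty)).
\end{equation}
The map $t\mapsto q_t(\alpha)$ is nondecreasing and left-continuous, and it pushes Lebesgue measure forward to $\alpha$. The stochastic order on laws is the pointwise order of their quantile functions.

\begin{definition}
A \emph{chain} is a family $(\alpha_t,\beta_t)_{0<t<1}$ of pairs of laws on a common compact interval, with both components stochastically nondecreasing in $t$. We call $F$ \emph{chain quasiconvex} if every chain, with weak closure $\mathcal C$, satisfies
\begin{equation}\label{eq:cq}
F\Big(\int_0^1\alpha_t\,dt,\int_0^1\beta_t\,dt\Big)\le\sup_{(\alpha,\beta)\in\mathcal C}F(\alpha,\beta).
\end{equation}
\end{definition}

This condition concerns mixtures of laws and imposes no concavity in $\gamma$. It is preserved under suprema of objectives. We list the main examples.

\textbf{(a) Arbitrary losses.} Let $F(\alpha,\beta)=\int\phi\,d\alpha+\int\psi\,d\beta$, where $\phi,\psi:\R\to[-\infty,\infty)$ are Borel and locally bounded above. Then \eqref{eq:cq} follows from Fubini's theorem. This covers integral probability metrics (IPMs), for which $\phi(s)=-\psi(s)=s$, and the original GAN. It also covers the non-concave $0$--$1$ and sigmoid losses.

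\textbf{(b) $(f,\Gamma)$-divergences} \cite{fGamma}. For convex $f$ with $f(1)=0$ and Legendre transform $f^*$, take
\[
F(\alpha,\beta)=\sup_{\nu\in\R}\Big\{\int(s-\nu)\,\alpha(ds)-\int f^*(s-\nu)\,\beta(ds)\Big\}.
\]
Since $f^*(s)\ge s$, this is a supremum of objectives of type (a).

\textbf{(c) R\'enyi objectives and distances between outputs.} Condition \eqref{eq:cq} holds if, for laws on each compact interval, the sublevel sets of $F$ are convex and weakly closed. Examples are the $p$-Wasserstein distances between $\alpha$ and $\beta$. Another is the R\'enyi objective of order $r>1$ from \cite{Renyi},
\[
F(\alpha,\beta)=\frac{\log U}{r-1}-\frac{\log V}{r},\qquad U=\int e^{(r-1)s}\,\alpha(ds),\quad V=\int e^{rs}\,\beta(ds),
\]
because $F\le \ell$ is equivalent to the convex constraint $U\le e^{(r-1)\ell}V^{(r-1)/r}$. The R\'enyi example in \cite{BKRZ} is limited to $0<r<1$.

We also consider the Sinkhorn divergence $W^\Gamma_{c,\epsilon}(Q,P)-\frac12W^\Gamma_{c,\epsilon}(Q,Q)-\frac12W^\Gamma_{c,\epsilon}(P,P)$, whose objective is not a function of output laws. Here $c\ge0$ is a Borel cost, $\epsilon>0$, and
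\[
W^\Gamma_{c,\epsilon}(Q,P)=\sup_{\gamma_1,\gamma_2\in\Gamma}\Big\{E_P[\gamma_1]+E_Q[\gamma_2]+\epsilon-\epsilon\iint e^{(\gamma_1(x)+\gamma_2(y)-c(x,y))/\epsilon}P(dx)Q(dy)\Big\}.
\]

\subsection{Invariance and discriminator lattices}

A probability kernel $K$ on $X$ defines the Markov operator $S_K[\gamma](x)=\int\gamma(y)K_x(dy)$. Let $\cS$ be a monoid of such operators, that is, a family containing the identity $I$ and closed under composition. A probability measure $P$ is \emph{invariant} if $E_P[A\gamma]=E_P[\gamma]$ for all $A\in\cS$ and $\gamma\in\Mb$. We put
\[
\Ginv=\{\gamma\in\Gamma: A\gamma(x)=\gamma(x)\text{ for all }A\in\cS\text{ and all }x\in X\}.
\]
The monoid is \emph{left reversible} if for all $A,B\in\cS$ there are $A',B'\in\cS$ with $AA'=BB'$. This holds for the operators $\gamma\mapsto\gamma\circ T_\sigma$ of any group $\Sigma$ acting by Borel maps $T_\sigma$. It also holds for every commutative monoid, in particular for the powers of one kernel and for a continuous-time Markov semigroup.

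The setting of \cite{BKRZ} is the two-element monoid $\{I,S_K\}$, where $S_K$ is a projection. For a compact group acting measurably, the projection is the Haar average $S_\Sigma[\gamma]=\int\gamma\circ T_\sigma\,d\sigma$. Invariance under $S_\Sigma$ is equivalent to invariance under $\Sigma$, for both functions and measures \cite[Section 3.4]{BKRZ}.

\begin{definition}
A set $\Gamma\subset\Mb$ is a \emph{$\sigma$-lattice} if it contains the pointwise supremum and infimum of each uniformly bounded sequence in $\Gamma$. It is \emph{stable} if $A[\Gamma]\subset\Gamma$ for every $A\in\cS$.
\end{definition}

\subsection{Definition of the quantile symmetrization operators $\Pi_t$}

Fix an invariant probability measure $\mu$. Each $A\in\cS$ preserves equality $\mu$-almost everywhere (a.e.), since $E_\mu|Ag-Ag'|\le E_\mu|g-g'|$. Let $\cI$ be the family of Borel sets $B$ such that $A1_B=1_B$ a.e.\ for each $A\in\cS$. It contains the Borel null sets, and the lemma below shows that it is a $\sigma$-algebra. For $\gamma\in\Mb$, let $\lambda_x$ be a regular conditional law of $\gamma$ given $\cI$ under $\mu$, supported in $[-\|\gamma\|_\infty,\|\gamma\|_\infty]$. Define
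\[
\Pi_t[\gamma](x)=q_t(\lambda_x),\qquad 0<t<1.
\]
Since $\Pi_t[\gamma](x)\le s$ exactly when $t\le\lambda_x((-\infty,s])$, this function is $\cI$-measurable in $x$ and jointly measurable in $(t,x)$.

For example, let $X=[-1,1]$ with the reflection, $Q=\frac12(\delta_{-1}+\delta_1)$ and $P=\delta_0$. The output of $\gamma(x)=x$ separates $Q$ from $P$ perfectly. Its group average is zero, while its quantiles $-|x|$ and $|x|$ still separate the two measures.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\cI$ is a $\sigma$-algebra, and $u\in\Mb$ is $\cI$-measurable if and only if $Au=u$ a.e.\ for each $A\in\cS$.
\item $E_\mu[w\,Ag]=E_\mu[wg]$ for all $w\in L^1(\cI,\mu)$, $g\in\Mb$ and $A\in\cS$.
\item If $P$ is invariant and has a bounded density with respect to $\mu$, then $\gamma_*P=\int_0^1(\Pi_t[\gamma])_*P\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $A=S_K$, both marginals of $m(dx,dy)=\mu(dx)K_x(dy)$ equal $\mu$. Hence, for $u\in\Mb$,
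\[
\int(u(y)-u(x))^2\,dm=2E_\mu[u(u-Au)].
\]
The following are therefore equivalent: $Au=u$ a.e.; $E_\mu[uAu]=E_\mu[u^2]$; and $u(x)=u(y)$ for $m$-almost every $(x,y)$. The last property passes to Borel functions of countably many such $u$, which proves (a). It also passes to every real $\cI$-measurable $w$, so $\int w(x)g(y)\,dm=\int w(y)g(y)\,dm$. This is (b).

For (c), let $p$ be the density. Invariance of $P$ gives $E_\mu[pAp]=E_P[Ap]=E_P[p]=E_\mu[p^2]$, so $p$ is $\cI$-measurable. For bounded Borel $\phi$ we obtain
\[
E_P[\phi(\gamma)]=\int p(x)\int\phi\,d\lambda_x\,\mu(dx)=\int_0^1E_P[\phi(\Pi_t[\gamma])]\,dt.\qedhere
\]
\end{proof}

\section{Theory}\label{sec:theory}

We first state the main theorem and derive it from two results, which are proved in Sections~\ref{sec:closure} and~\ref{sec:exact}.

\subsection{Invariant discriminator theorem}

\begin{theorem}\label{thm:main}
Let $\cS$ be a left reversible monoid of Markov operators and let $\Gamma$ be a stable $\sigma$-lattice. Assume that $\cS$ is countable or that $\Gamma\subset C_b(X)$. Let $Q$ and $P$ be invariant.
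\begin{enumerate}[(a)]
\item For every $\gamma\in\Gamma$ there are $\gamma_t\in\Ginv$, $0<t<1$, such that $\|\gamma_t\|_\infty\le\|\gamma\|_\infty$, $\gamma_t\le\gamma_{t'}$ holds $(Q+P)$-a.e.\ for $t\le t'$, and
\begin{equation}\label{eq:mixture}
\gamma_*Q=\int_0^1(\gamma_t)_*Q\,dt,\qquad \gamma_*P=\int_0^1(\gamma_t)_*P\,dt.
\end{equation}
\item For every chain quasiconvex $F$,
\begin{equation}\label{eq:main}
D_F^\Gamma(Q\|P)=D_F^{\Ginv}(Q\|P).
\end{equation}
\item Suppose that each operator in $\cS$ has the form $\gamma\mapsto\gamma\circ T$ with $c(Tx,Ty)=c(x,y)$ for all $x,y$. Then $W^\Gamma_{c,\epsilon}(Q,P)=W^{\Ginv}_{c,\epsilon}(Q,P)$. The same holds for the Sinkhorn divergence whenever it is defined.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\mu=(Q+P)/2$. By Theorem~\ref{thm:closure}, $\Pi_t[\gamma]$ agrees a.e.\ with a member of $\Gamma$ bounded by $\|\gamma\|_\infty$. By Lemma~\ref{lem:exact}, this member can be chosen in $\Ginv$; call it $\gamma_t$. Lemma~\ref{lem:basic}(c) gives \eqref{eq:mixture}, and (a) follows.

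For (b), the pairs $((\gamma_t)_*Q,(\gamma_t)_*P)$ form a chain. Any pair $(\alpha,\beta)$ in its closure is a limit along a monotone sequence $t_n$. The functions $\gamma_{t_n}$ converge a.e.\ to $u=\limsup_n\gamma_{t_n}$, which is an $\cI$-measurable member of $\Gamma$. Thus $(\alpha,\beta)=(u_*Q,u_*P)$, and Lemma~\ref{lem:exact} lets us replace $u$ by a member of $\Ginv$. Now \eqref{eq:cq} and \eqref{eq:mixture} give $F(\gamma_*Q,\gamma_*P)\le D_F^{\Ginv}(Q\|P)$. Taking the supremum over $\gamma$ proves one inequality in \eqref{eq:main}, and the other follows from $\Ginv\subset\Gamma$.

Part (c) is proved in Appendix~\ref{app:sinkhorn}.
\end{proof}

\begin{remark}
Left reversibility, countability and continuity are used only in Lemma~\ref{lem:exact}. For an arbitrary monoid and any stable $\sigma$-lattice, all three conclusions therefore hold with $\Ginv$ replaced by the set of $\gamma\in\Gamma$ that satisfy $A\gamma=\gamma$ $(Q+P)$-a.e.\ for each $A\in\cS$.
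\end{remark}

\noindent\textbf{Examples covered by Theorem~\ref{thm:main}}
\begin{enumerate}
\item $\Gamma=\Lip_b^1(X)$, with any group of isometries, or with any commuting family of kernels whose Wasserstein distances satisfy $W_1(K_x,K_y)\le d(x,y)$. One may add the constraint $|\gamma|\le M$, or replace $d$ by $d^\theta$, $0<\theta<1$, to obtain H\"older balls.
\item $\Gamma=\Mb$ or its unit ball, with any countable group, any measurably acting compact group, or any single kernel.
\item Any $\sigma$-lattice with $S_\Sigma[\Gamma]\subset\Gamma$ for a compact group $\Sigma$, or with $S_K[\Gamma]\subset\Gamma$ for a coarse-graining projection. Stability under the individual maps $T_\sigma$ is not required.
\item The indicators of increasing Borel events in $\{0,1\}^\Sigma$, where a countable group $\Sigma$, for instance a free group, acts by shifts. This space is not convex.
\end{enumerate}
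Neural networks of a fixed size do not in general form a lattice, and the theorem makes no claim about them.

\subsubsection{Extension to other discriminator spaces}

\begin{corollary}\label{cor:union}
Let $\cS$ be left reversible, let $Q,P$ be invariant, and let $\Gamma\subset\Mb$ be arbitrary. Denote by $\Gamma^\circ$ the union of all subsets of $\Gamma$ that satisfy the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}[(a)]
\item If $\Gamma^\circ=\Gamma$, then \eqref{eq:main} holds for every chain quasiconvex $F$.
\item If for each $\gamma\in\Gamma$ there is $A\in\cS$ with $A\gamma\in\Gamma^\circ$, then \eqref{eq:main} holds for $(f,\Gamma)$-divergences and IPMs.
\end{enumerate}
\end{corollary}

\begin{proof}
Applying Theorem~\ref{thm:main} to each subset gives $D_F^{\Gamma^\circ}\le D_F^{\Ginv}\le D_F^\Gamma$, which proves (a). For the objectives in (b), Jensen's inequality and the invariance of $Q,P$ show that $A\gamma$ has at least the value of $\gamma$. Hence $D_F^\Gamma\le D_F^{\Gamma^\circ}$.
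\end{proof}

Part (b) recovers the theorem of \cite{BKRZ} for these divergences on Polish spaces. Indeed, if $S_K$ is a projection with $S_K[\Gamma]\subset\Gamma$, then each singleton $\{S_K[\gamma]\}$ is a stable $\sigma$-lattice.

Part (a) applies to $C_b(X)$ when a compact group acts continuously. In that case $\gamma$ lies in the bounded Lipschitz ball of the continuous invariant pseudometric $\sup_\sigma|\gamma(T_\sigma x)-\gamma(T_\sigma y)|$. For a finite group it applies to every stable class closed under $\vee$ and $\wedge$, since a finite orbit generates a finite lattice. An example, for a linear action, is the class of bounded functions computed by ReLU networks of unrestricted size.

\subsubsection{Extension to non-invariant distributions}

\begin{corollary}
Let a compact group $\Sigma$ act measurably, and define $S^\Sigma[P]$ by $E_{S^\Sigma[P]}[g]=E_P[S_\Sigma[g]]$. If $\Gamma$ is a $\sigma$-lattice with $S_\Sigma[\Gamma]\subset\Gamma$ and $F$ is chain quasiconvex, then all probability measures $Q,P$ satisfy
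\[
D_F^{\Ginv}(Q\|P)=D_F^\Gamma(S^\Sigma[Q]\,\|\,S^\Sigma[P]).
\]
\end{corollary}

\begin{proof}
An invariant function has the same law under $P$ and $S^\Sigma[P]$, and likewise for $Q$. Apply Theorem~\ref{thm:main} to $\cS=\{I,S_\Sigma\}$ and the two symmetrized measures.
\end{proof}

This extends \cite[Theorem 4.7]{BKRZ} to non-concave objectives. For empirical measures, it says that invariant discriminators and full data augmentation give the same optimal value.

\subsection{Quantile closure theorem}\label{sec:closure}

\begin{theorem}\label{thm:closure}
Let $\cS$ be any monoid of Markov operators, $\mu$ an invariant probability measure, and $\Gamma$ a stable $\sigma$-lattice. For every $\gamma\in\Gamma$ and $0<t<1$, the function $\Pi_t[\gamma]$ agrees $\mu$-a.e.\ with some $u\in\Gamma$ satisfying $\|u\|_\infty\le\|\gamma\|_\infty$.
\end{theorem}

The proof needs three lemmas. The first two produce invariant maximizers of concave quadratic objectives. The third shows, in two dimensions, that having such maximizers on every order interval forces the quantiles into the lattice.

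\begin{lemma}\label{lem:largest}
Let $L$ be a nonempty, uniformly bounded $\sigma$-lattice of measurable functions on a finite measure space. Let $J:L\to\R$ be bounded, continuous along pointwise convergent sequences, and supermodular:
\[
J(g\vee g')+J(g\wedge g')\ge J(g)+J(g').
\]
Then $J$ has a maximizer $g^*$ such that every maximizer $g$ satisfies $g\le g^*$ a.e.
\end{lemma}

\begin{proof}
Put $\delta(g)=\sup_LJ-J(g)\ge0$. Supermodularity gives $\delta(g\vee g')\le\delta(g)+\delta(g')$, and continuity then gives $\delta(\sup_ng_n)\le\sum_n\delta(g_n)$. If $\delta(g_n)\le2^{-n}$, it follows that $\delta(\limsup_ng_n)=0$. Thus the set of maximizers is nonempty and closed under countable suprema. It therefore contains an element $g^*$ of largest integral. For any maximizer $g$, the integral of $g\vee g^*$ cannot exceed that of $g^*$, so $g\le g^*$ a.e.
\end{proof}

\begin{lemma}\label{lem:quadratic}
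Let $L$ be a nonempty, uniformly bounded, stable $\sigma$-lattice, and let $w,v\in L^2(\cI,\mu)$ with $v\ge0$. Then $J(g)=E_\mu[wg-vg^2]$ attains its maximum over $L$ at an $\cI$-measurable function.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:largest} applies, with equality in the supermodularity condition. Let $g^*$ be the maximizer it provides, and let $A\in\cS$. Lemma~\ref{lem:basic}(b) and $(Ag^*)^2\le A[(g^*)^2]$ give $J(Ag^*)\ge J(g^*)$. Hence $Ag^*\le g^*$ a.e. The two functions have the same integral, so they agree a.e. Now use Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{lemma}\label{lem:planar}
Let $Z\subset\R^2$ be nonempty, compact, and closed under coordinatewise $\vee$ and $\wedge$. Let $Z_1,Z_2$ be its coordinate projections, and let $\lambda_i$ be a probability measure on $[\min Z_i,\max Z_i]$. Suppose that
\begin{equation}\label{eq:planar}
\sum_{i=1}^2\int\phi_i\big([s]_{a_i}^{b_i}\big)\,\lambda_i(ds)\le\max_{z\in Z,\ a\le z\le b}\ \sum_{i=1}^2\phi_i(z_i)
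\end{equation}
for all $a\le b$ in $Z$ and all concave polynomials $\phi_1,\phi_2$ of degree at most two. Then $(q_t(\lambda_1),q_t(\lambda_2))\in Z$ for every $0<t<1$.
\end{lemma}

\begin{proof}
\emph{Step 1: every quantile of $\lambda_i$ lies in $Z_i$.} Let $(r,r')$ be a bounded component of $\R\setminus Z_1$. Choose $z,z'\in Z$ with $z_1=r$ and $z'_1=r'$. Apply \eqref{eq:planar} with $a=z\wedge z'$, $b=z\vee z'$, $\phi_1(s)=(s-r)(r'-s)$ and $\phi_2=0$. The right side is zero, so $\lambda_1((r,r'))=0$. Thus $\lambda_1$ is supported in $Z_1$. The same argument applies to $\lambda_2$.

\emph{Step 2: if $0<t'<t<1$ and $\xi=(q_t(\lambda_1),q_{t'}(\lambda_2))$, then some $z\in Z$ has $z_1\le\xi_1$ and $z_2\ge\xi_2$.} Suppose not, and consider the compact set
\[
Z'=\{z\in Z:z_1\ge\xi_1,\ z_2\le\xi_2\}.
\]
By Step 1, $Z$ has a point with first coordinate $\xi_1$ and a point with second coordinate $\xi_2$. Our supposition places both in $Z'$. Hence $\min_{Z'}z_1=\xi_1$ and $\max_{Z'}z_2=\xi_2$, while $\xi\notin Z'$.

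Fix $1<\rho<(1-t')/(1-t)$. For each $k\in\mathbb Z$, let $z^k$ maximize $z_2-\rho^kz_1$ over $Z'$. If all the $z^k$ were equal, letting $k\to\pm\infty$ would show that their common value is $\xi$. So there is a $k$ for which $b=z^k$ and $a=z^{k+1}$ differ. Put $\kappa=\rho^k$ and $\Delta=b-a$. The optimality of $b$ and of $a$ gives
\[
\kappa\Delta_1\le\Delta_2\le\rho\kappa\Delta_1.
\]
As $\rho>1$ and $\Delta\ne0$, both $\Delta_1$ and $\Delta_2$ are positive. In particular $a\le b$, and every $z\in Z$ with $a\le z\le b$ lies in $Z'$.

Let $m_i=\int[s]_{a_i}^{b_i}\,\lambda_i(ds)$. Since $a_1\ge\xi_1$ and $b_2\le\xi_2$, the bounds \eqref{eq:tails} yield
\[
m_1-a_1\le(1-t)\Delta_1,\qquad m_2-a_2\ge(1-t')\Delta_2.
\]
Apply \eqref{eq:planar} with $\phi_1(s)=-\rho\kappa s$ and $\phi_2(s)=s$. The maximum on the right is attained at $a$, so $m_2-a_2\le\rho\kappa(m_1-a_1)$. Altogether,
\[
(1-t')\kappa\Delta_1\le(1-t')\Delta_2\le m_2-a_2\le\rho\kappa(m_1-a_1)\le\rho(1-t)\kappa\Delta_1,
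\]
contrary to the choice of $\rho$.

\emph{Step 3.} Now let $\xi=(q_t(\lambda_1),q_t(\lambda_2))$. Let $t'\uparrow t$ in Step 2. Left-continuity and compactness give $z\in Z$ with $z_1\le\xi_1$ and $z_2\ge\xi_2$. Exchanging the coordinates gives $z'\in Z$ with $z'_1\ge\xi_1$ and $z'_2\le\xi_2$. By Step 1 there are $e,e'\in Z$ with $e_1=\xi_1$ and $e'_2=\xi_2$. Then $\xi=(e\vee z)\wedge(e'\vee z')\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
The set $L=\{g\in\Gamma:\|g\|_\infty\le\|\gamma\|_\infty\}$ is a stable $\sigma$-lattice. Let $C$ be the lattice of its $\cI$-measurable members. Lemma~\ref{lem:quadratic} with $w=\pm1$ and $v=0$ gives $u_+,u_-\in C$ with the largest and the smallest integral in $L$. Comparison with $\gamma\vee u_+$ and $\gamma\wedge u_-$ shows that $u_-\le\gamma\le u_+$ a.e. Hence
\begin{equation}\label{eq:support}
\lambda_x\big([u_-(x),u_+(x)]\big)=1
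\end{equation}
for a.e.\ $x$. Since $L^2(\mu)$ is separable, there is a countable sublattice $C_0\subset C$ that contains $u_\pm$ and is $L^2$-dense in $C$.

\emph{Step 1: a pointwise inequality.} Fix $a,b\in C_0$ with $a\le b$ everywhere. Put $g=[\gamma]_a^b$ and $C_0(a,b)=\{u\in C_0:a\le u\le b\}$. We claim that the pair $(E_\mu[g|\cI],E_\mu[g^2|\cI])$ belongs to the closed convex hull in $L^2(\cI,\mu)^2$ of
\[
\{(u,u^2+h):u\in C_0(a,b),\ 0\le h\in L^2(\cI,\mu)\}.
\]
Otherwise, the Hahn--Banach theorem gives $w,v\in L^2(\cI,\mu)$ with
\begin{equation}\label{eq:separation}
E_\mu[wg-vg^2]>\sup_{u,h}E_\mu[wu-vu^2-vh].
\end{equation}
Finiteness of the supremum forces $v\ge0$ a.e. The members of $L$ that lie between $a$ and $b$ a.e.\ form a $\sigma$-lattice containing $g$. It is stable because $Aa=a$ and $Ab=b$ a.e. By Lemma~\ref{lem:quadratic}, it contains some $u^*\in C$ with $E_\mu[wu^*-v(u^*)^2]\ge E_\mu[wg-vg^2]$. If $u_n\in C_0$ tends to $u^*$ in $L^2$, then so does the uniformly bounded sequence $[u_n]_a^b\in C_0(a,b)$. This contradicts \eqref{eq:separation} and proves the claim.

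Passing to an a.e.\ convergent subsequence, we obtain finitely supported probability weights $\pi_n$ on $C_0(a,b)$ and functions $h_n\ge0$ such that, for a.e.\ $x$,
\[
\sum_u\pi_n(u)u(x)\to\int[s]_{a(x)}^{b(x)}\,\lambda_x(ds),\qquad
\sum_u\pi_n(u)u(x)^2+h_n(x)\to\int\big([s]_{a(x)}^{b(x)}\big)^2\lambda_x(ds).
\]
Here we used the $\cI$-measurability of $a$ and $b$ to express the conditional expectations through $\lambda_x$. At each such $x$, every concave polynomial $\phi$ of degree at most two satisfies
\begin{equation}\label{eq:pointwise}
\int\phi\big([s]_{a(x)}^{b(x)}\big)\,\lambda_x(ds)\le\liminf_n\sum_u\pi_n(u)\phi(u(x)).
\end{equation}
The weights depend on $(a,b)$, but not on $x$ or $\phi$. There are countably many pairs $(a,b)$, so \eqref{eq:support} and all the inequalities \eqref{eq:pointwise} hold on one Borel set $X_0$ of full measure.

\emph{Step 2: approximation at two points.} Fix $x_1,x_2\in X_0$, and let $Z$ be the closure of $\{(u(x_1),u(x_2)):u\in C_0\}$. This is a compact sublattice of $\R^2$. By \eqref{eq:support}, the measures $\lambda_i=\lambda_{x_i}$ satisfy the support condition of Lemma~\ref{lem:planar}. Adding \eqref{eq:pointwise} for $(x_1,\phi_1)$ and $(x_2,\phi_2)$ gives \eqref{eq:planar} whenever the endpoints are the values at $(x_1,x_2)$ of an ordered pair of functions in $C_0$.

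These endpoints are dense among the ordered pairs in $Z$: if the values of $a_n,b_n\in C_0$ approximate $a\le b$, then so do those of $a_n\wedge b_n\le b_n$. Moreover, the right side of \eqref{eq:planar} equals $\max_{z\in Z}\sum_i\phi_i([z_i]_{a_i}^{b_i})$, so both sides are continuous in the endpoints. Thus \eqref{eq:planar} holds for all $a\le b$ in $Z$, and Lemma~\ref{lem:planar} gives
\[
\big(\Pi_t[\gamma](x_1),\Pi_t[\gamma](x_2)\big)\in Z.
\]

\emph{Step 3: approximation almost everywhere.} We use Stone's lattice theorem \cite{stone}: a continuous function on a compact space is a uniform limit of members of a lattice of continuous functions if that lattice approximates it arbitrarily well at each pair of points. By Lusin's theorem there are compact sets $X_n\subset X_0$ with $\mu(X_n)\ge1-2^{-n}$ on which $\Pi_t[\gamma]$ and all members of $C_0$ are continuous. By Step 2 and Stone's theorem, some $u_n\in C_0$ satisfies $|u_n-\Pi_t[\gamma]|\le1/n$ on $X_n$. The Borel--Cantelli lemma shows that $\limsup_nu_n\in L$ agrees a.e.\ with $\Pi_t[\gamma]$.
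\end{proof}

\subsection{Conditions ensuring exact invariance}\label{sec:exact}

It remains to pass from invariance almost everywhere to invariance at every point. This matters even for continuous discriminators, since $Q$ and $P$ may be supported on a small part of $X$.

\begin{lemma}\label{lem:exact}
Let $\cS$ and $\Gamma$ be as in Theorem~\ref{thm:main}, and let $\mu$ be invariant. Every $\cI$-measurable $u\in\Gamma$ agrees a.e.\ with some $\bar u\in\Ginv$ satisfying $\|\bar u\|_\infty\le\|u\|_\infty$.
\end{lemma}

\begin{proof}
The pointwise supremum of a bounded family $G\subset C_b(X)$ is the supremum of a countable subfamily. To see this, for each rational $r$ cover $\{\sup G>r\}$ by countably many of the open sets $\{g>r\}$, $g\in G$. The same holds for infima. If instead $\cS$ is countable, the families $U$ and $V$ below are themselves countable.

Let $U\subset\Gamma$ be the smallest set that contains $u$ and is closed under $\vee$ and under all $A\in\cS$. Its members are bounded by $\|u\|_\infty$ and equal $u$ a.e. Since $U$ is closed under $\vee$, there are $u_n\in U$ with $u_n\uparrow v=\sup U$ pointwise. Thus $v\in\Gamma$ and $v=u$ a.e. Moreover, at every point,
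\[
Av=\lim_nAu_n\le v\qquad(A\in\cS).
\]
Let $V=\{Av:A\in\cS\}$. If $AA'=BB'$, then $AA'v\le Av\wedge Bv$, so $V$ is directed downward. Hence there are $A_n\in\cS$ with $A_nv\downarrow\bar u=\inf V$ pointwise. It follows that $\bar u\in\Gamma$, $\bar u=u$ a.e., and $\|\bar u\|_\infty\le\|u\|_\infty$.

Fix $A\in\cS$. On the one hand, $A\bar u=\lim_nAA_nv\ge\bar u$. On the other hand, for any $B\in\cS$ we can choose $A',B'$ with $AA'=BB'$ and obtain
\[
A\bar u\le AA'v=BB'v\le Bv.
\]
Taking the infimum over $B$ gives $A\bar u\le\bar u$.
\end{proof}

\section{Necessity of the Hypotheses}\label{sec:necessity}

We now prove converses for the conditions on the monoid, the objective and the discriminator space. For the last of these we consider Lipschitz discriminators under a local constraint. Given a closed set $R\subset\R^k$, a group acting on $X$ by isometries, and a set $E\subset X^k$ invariant under the diagonal action, let
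\[
\Gamma_{R,E}=\{\gamma\in\Lip^1_b(X):(\gamma(x_1),\dots,\gamma(x_k))\in R\text{ for all }(x_1,\dots,x_k)\in E\}.
\]

\begin{theorem}
\begin{enumerate}[(a)]
\item Fix a countable monoid $\Sigma$. Equality \eqref{eq:main} holds for all representations of $\Sigma$ by Markov operators, all stable $\sigma$-lattices, all invariant $Q,P$ and all chain quasiconvex $F$ if and only if $\Sigma$ is left reversible.
\item Fix $F$. Equality \eqref{eq:main} holds for all $X,\cS,\Gamma,Q,P$ as in Theorem~\ref{thm:main} if and only if $F$ is chain quasiconvex.
\item Fix a closed set $R\subset\R^k$. Equality \eqref{eq:main} holds for all spaces $\Gamma_{R,E}$ as above, all invariant $Q,P$ and all chain quasiconvex $F$ if and only if $R$ is closed under coordinatewise $\vee$ and $\wedge$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case, sufficiency follows from Theorem~\ref{thm:main}. We prove necessity.

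(a) Suppose $\sigma\Sigma\cap\tau\Sigma=\emptyset$. Form a countable discrete space $X$ from $\Sigma$ by collapsing these two right ideals to points $x_0$ and $x_1$. Right multiplication descends to $X$ and fixes both points, and $A_\eta\gamma(x)=\gamma(x\eta)$ defines a representation of $\Sigma$. Let $\Gamma$ consist of all functions $X\to[0,1]$, and let $Q=\delta_{x_0}$ and $P=\delta_{x_1}$. Their IPM is $1$. If $e\in X$ is the image of the identity, an invariant function satisfies
\[
\gamma(x_0)=A_\sigma\gamma(e)=\gamma(e)=A_\tau\gamma(e)=\gamma(x_1).
\]
So the IPM over $\Ginv$ is $0$.

(b) Let $(\alpha_t,\beta_t)$ be a chain, with closure $\mathcal C$, that violates \eqref{eq:cq}. On $Y=\{0,1\}\times(0,1)$ define
\[
u_t(0,z)=q_z(\alpha_t),\qquad u_t(1,z)=q_z(\beta_t).
\]
These functions are nondecreasing in $t$. They are jointly Borel, since $\alpha_t((-\infty,s])$ and $\beta_t((-\infty,s])$ are monotone in $t$. Let $U$ consist of the $u_t$ and their one-sided limits $u_{t+}$, $0\le t<1$, and $u_{t-}$, $0<t\le1$. The supremum of a sequence in $U$ is either a term of the sequence or some $u_{t-}$, and similarly for infima. Thus $U$ is a $\sigma$-lattice. For each member of $U$, the pair of its laws under Lebesgue measure on the two sheets of $Y$ lies in $\mathcal C$.

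Let $X=Y\times[0,1)$, with $\mathbb Z$ acting by an irrational rotation of the last coordinate. Let $Q$ and $P$ be Lebesgue measure on sheets $0$ and $1$, respectively. The space
\[
\Gamma=\{\gamma\in\Mb:\gamma(\cdot,\theta)\in U\text{ for all }\theta\}
\]
is a stable $\sigma$-lattice. It contains $\gamma(y,\theta)=u_\theta(y)$, where $u_0=u_{0+}$, and the output laws of this function are $\int\alpha_t\,dt$ and $\int\beta_t\,dt$. By ergodicity of the rotation and Fubini's theorem, an invariant member of $\Gamma$ agrees a.e.\ with $(y,\theta)\mapsto u(y)$ for some $u\in U$. Hence
\[
D_F^{\Ginv}(Q\|P)\le\sup_{\mathcal C}F<D_F^\Gamma(Q\|P).
\]

(c) Suppose $r,r'\in R$ and $r\vee r'\notin R$. The case of a missing minimum follows by changing the signs of $R$ and of all discriminators. Choose $M>0$ with $r,r'\in[-M,M]^k$. Give $X=[-M,3M]^2$ the maximum metric, and let the group of order two exchange the coordinates. Let $E$ be the orbit of the tuple $((r_i,r'_i))_{i\le k}$, and take
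\[
Q=\tfrac12(\delta_{(3M,M)}+\delta_{(M,3M)}),\qquad P=\delta_{(-M,-M)},\qquad F(\alpha,\beta)=\alpha(\{3M\})+\beta(\{-M\}).
\]
The first coordinate function belongs to $\Gamma_{R,E}$ and has value $3/2$. An invariant $u\in\Gamma_{R,E}$ has value at most $1$ unless $u(3M,M)=3M$ and $u(-M,-M)=-M$. In that case, let $-M\le s'\le s\le M$. The distances from $(s,s')$ to $(3M,M)$ and to $(-M,-M)$ are $3M-s$ and $s+M$, so the Lipschitz condition forces $u(s,s')=s$. By invariance, $u(s,s')=s\vee s'$ on $[-M,M]^2$. This implies $r\vee r'\in R$, a contradiction. Hence $D_F^{\Ginv}(Q\|P)\le1<D_F^\Gamma(Q\|P)$ for $\Gamma=\Gamma_{R,E}$.
\end{proof}

We close with three examples concerning the remaining assumptions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item \emph{Finite maxima and minima are not enough.} Let $\mathbb Z$ shift $\{0,1\}^{\mathbb Z}$, and let $\Gamma$ be the continuous functions with values in $[0,1]$. This is a stable, convex, uniformly closed lattice, and it separates distinct Bernoulli measures. Its invariant members are constant, because the shift has a dense orbit.

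\item \emph{Countability and continuity cannot both be dropped.} Let the finitely supported permutations act on $[0,1]$, and let $\Gamma$ be the unit ball of $\Mb$. Every atomless probability measure is invariant, but every invariant function is constant.

\item \emph{The result does not extend to vector outputs.} Let $a,a',b\in\R^2$ be the unit vectors at angles $45^\circ$, $-60^\circ$ and $0^\circ$. Let $P$ be uniform on $X_P=\{\pm a,\pm a'\}$ and $Q$ uniform on $X_Q=\{\pm b\}$. Both are invariant under $x\mapsto-x$. Over the $1$-Lipschitz maps $\gamma:X_P\cup X_Q\to\R^2$, maximize
\[
P(\gamma\in\{\pm a'\})-P(\gamma\notin X_P)-Q(\gamma\notin X_Q).
\]
The identity has value $1/2$. An even map $u$ of positive value must send $X_P$ into $X_P$ and $X_Q$ into $X_Q$, and after a change of sign $u(b)=b$. Comparing distances to $b$ gives $u(a)=a$ and $u(a')\ne-a'$. Also $u(a')\ne a'$, since $|u(-a')-u(a)|\le|a'+a|<|a'-a|$. The first term therefore vanishes, so no even map has positive value.
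\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:main} for Sinkhorn Divergences}\label{app:sinkhorn}

If $\Gamma$ is empty there is nothing to prove. Otherwise fix $M$ so large that
\[
L=\{(g_1,g_2):g_1\in\Gamma,\ -g_2\in\Gamma,\ \|g_1\|_\infty\le M,\ \|g_2\|_\infty\le M\}
\]
is nonempty. Regard a pair as one function on two disjoint copies of $X$, each carrying $\mu=(Q+P)/2$. Then $L$ is a uniformly bounded $\sigma$-lattice. At $(\gamma_1,\gamma_2)=(g_1,-g_2)$, the objective is
\[
J(g_1,g_2)=E_P[g_1]-E_Q[g_2]+\epsilon-\epsilon\iint e^{(g_1(x)-g_2(y))/\epsilon}\,e^{-c(x,y)/\epsilon}\,P(dx)Q(dy).
\]
It is bounded on $L$ and continuous along pointwise convergent sequences. It is supermodular, because $(s,r)\mapsto-e^{(s-r)/\epsilon}$ has a positive mixed derivative. Let $g^*=(g_1^*,g_2^*)$ be the maximizer from Lemma~\ref{lem:largest}.

Each map $T$ defining an operator of $\cS$ preserves $Q$, $P$ and $c$, so $g^*\circ T\in L$ is also a maximizer. Hence $g_i^*\circ T\le g_i^*$ a.e., and equality of the $\mu$-integrals gives equality a.e. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:exact}, both $g_1^*$ and $-g_2^*$ agree a.e.\ with members of $\Ginv$. Therefore $\max_LJ\le W^{\Ginv}_{c,\epsilon}(Q,P)$. Letting $M\to\infty$ gives $W^\Gamma_{c,\epsilon}(Q,P)\le W^{\Ginv}_{c,\epsilon}(Q,P)$, and the opposite inequality holds because $\Ginv\subset\Gamma$. The same argument applies to $(Q,Q)$ and $(P,P)$, which proves the statement for the Sinkhorn divergence. \qed

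\end{document}
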